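# Safe Learning of Conditional Effects Across Observation Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is safe if the plans it permits work in the real domain. Consider grounded deterministic domains with fluents $F$, actions $A$, at most one effect per action and literal, and antecedents of at most $n$ literals. For fixed $n$, accuracy and confidence, $\Theta(|A||F|^{n+1})$ fully observed trajectories are known to be necessary and sufficient for safe learning. We determine the cost of gaps in the observations. Suppose that only every $h$-th state and the final state are recorded. For fixed $n\ge2$ and $h$, we prove that the sample complexity is $\Theta(|A|^h|F|^{n^h+1})$, provided $|A|\ge h$ and $|F|$ is at least a suitable constant times $\log(2|A|)$. The exponent of $|F|$ is $2^h$ for $n=1$, and it is $1$ without conditional effects. For $n\ge2$ we also find the exact exponent for every budget on the number of fluents hidden at each step. The lower bounds apply to every learner whose plans are sound, and a polynomial-time algorithm matches them. With gaps of length $\lceil\log_2|F|\rceil$, single-literal antecedents already force $2^{|F|-O(\log|F|)}$ trajectories. If the initial state is recorded and the phase of the recording is random, the exponent returns to $n+1$.

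## 1 Introduction

Domain-independent planners need a model of the agent's actions, and such models are often learned from recorded executions. When a failed plan is costly, the learned model should be *safe*: any plan it permits must work in the real domain. Safe Action Model (SAM) learning provides this guarantee while still solving most problems from the training distribution (Stern and Juba 2017; Juba, Le, and Stern 2021).

Mordoch, Scala, Stern, and Juba (2024) extended SAM learning to *conditional effects*, which occur only when an antecedent holds. For antecedents of at most $n$ literals, their Conditional-SAM algorithm needs $O(|A||F|^{n+1})$ trajectories, and they showed that this is optimal for fixed $n$. They assume that every fluent is observed in every state, and leave the relaxation of this assumption open.

Real logs have gaps. A controller may record every command but take a snapshot of the plant only after every third one. With conditional effects, such a gap can hide a computation. One action stores the result of a test in an unrecorded fluent. The next action combines several stored results and erases them. The snapshot then reveals nothing unless all the tests succeeded together. A safe learner must rule out every such computation before it permits a plan.

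This work determines how many trajectories that takes. Suppose that gaps span at most $h$ actions, and that at most $b_t$ fluents are hidden after the $t$-th action of a gap. For fixed $n\ge2$ and $h$, we prove that the sample complexity is $\Theta(|A|^h|F|^d)$, where

$$d=2+(n-1)\sum_{t=1}^h w_t,\qquad w_h=1,\qquad w_t=\min\{b_t,\;n\,w_{t+1}\}.$$

The result is for the grounded models of Mordoch et al., with constant accuracy and confidence. The lower bound requires $|A|\ge h$ and $|F|\ge C\log_2(2|A|)$ for a constant $C=C(n,h)$. Table 1 lists some cases.

| What the log omits | Trajectories |
|---|---|
| Nothing (Mordoch et al. 2024) | $\Theta(\lvert A\rvert\,\lvert F\rvert^{n+1})$ |
| One fluent in every second state | $\Theta(\lvert A\rvert^2\lvert F\rvert^{2n})$ |
| Every second state | $\Theta(\lvert A\rvert^2\lvert F\rvert^{n^2+1})$ |
| All but every $h$-th state | $\Theta(\lvert A\rvert^h\lvert F\rvert^{n^h+1})$ |
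| All but every $h$-th state, with a random phase | $\Theta(\lvert A\rvert\,\lvert F\rvert^{n+1})$ |

*Table 1: Sample complexity for fixed $n\ge2$ and $h$, under the conditions above. Initial and final states are recorded.*

For $n=3$, the largest value in the experiments of Mordoch et al., recording every third state raises the exponent from 4 to 28. When whole states are omitted, we also show that the exponent is $2^h$ for $n=1$ and $1$ for $n=0$. So the growth of the exponent with the gap is due to conditional effects.

The lower bounds place no restriction on the learner's running time or on the form of its output. They hold even when the real model has no conditional effects, as long as the learner cannot assume so. We first present an algorithm, Window-SAM, and prove that it is safe. We then bound its sample complexity and prove the matching lower bounds.

## 2 Preliminaries

A domain has a set $F$ of Boolean fluents and a set $A$ of actions. A *literal* is a fluent or its negation. A *state* is a set containing exactly one literal on each fluent. We identify a conjunction with its set of literals.

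An *action model* gives each action a conjunctive precondition and a set of effects $(c,l)$. The *antecedent* $c$ is a conjunction and the *result* $l$ is a literal. The effect *fires* in a state $s$ if $c\subseteq s$. Applying an action whose precondition holds makes the results of its fired effects true and leaves the other fluents unchanged.

An *execution* of $(a_1,\dots,a_t)$ is a sequence of states $s_0,\dots,s_t$ in which each $a_u$ is applicable in $s_{u-1}$ and yields $s_u$. A *problem* consists of an initial state and a conjunctive goal. A plan *solves* it if the plan has an execution from the initial state that ends in a state satisfying the goal.

### Problem Definition and Assumptions

The real model $M^*$ belongs to the class $\mathcal M_n$ of models with the following properties:

1. Every antecedent has at most $n$ literals.
2. Every action has at most one effect with any given result.
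3. No applicable action fires two effects with complementary results.

The first two are assumptions of Mordoch et al., and the third is implicit in their semantics. The class $\mathcal M_0$ is STRIPS with negative preconditions. We replace their assumption of full observability with the next two definitions.

**Definition 1 (Schedule).** Fix $h\ge1$ and a *budget* $b=(b_1,\dots,b_{h-1})$ with $1\le b_t\le|F|$. A *schedule* cuts a plan into consecutive *windows* of at most $h$ actions. To a window with states $s_0,\dots,s_k$ it assigns sets $B_1,\dots,B_{k-1}\subseteq F$ with $|B_t|\le b_t$. We put $B_0=B_k=\emptyset$. The value of $f$ in $s_t$ is *hidden* if $f\in B_t$, and *monitored* otherwise.

**Definition 2 (Source).** A *demonstration* consists of a problem, a plan that solves it in $M^*$, a schedule, and a set of *revealed* values. The initial state is always revealed, and hidden values never are. A *source* is a distribution over demonstrations. It has *rate* $\eta\in(0,1]$ if, conditioned on the problem, plan and schedule, each monitored value is revealed with probability at least $\eta$.

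The schedule may depend arbitrarily on the problem and plan, and the revelation events may be correlated. Full observability is the case $h=\eta=1$. Recording every $h$-th state and the final state has $b_t=|F|$ and $\eta=1$.

The learner knows $F$, $A$, $n$ and $b$. It receives the actions, schedules and revealed values of $m$ independent demonstrations.

**Definition 3 (Safe learning).** The learner outputs a description of a set of *endorsed* problem–plan pairs. The output is *safe* if every endorsed plan solves its problem in $M^*$. It is *$\epsilon$-complete* if a problem drawn from the source has an endorsed plan with probability at least $1-\epsilon$. A learner *succeeds* if, for every $M^*\in\mathcal M_n$ and every source with budget $b$ and rate $\eta$, its output is safe and $\epsilon$-complete with probability at least $1-\delta$. The *sample complexity* is the least $m$ for which some learner succeeds.

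A safe action model in the sense of Mordoch et al. endorses the plans that are valid in it, so our lower bounds apply to their notion too. Definition 3 asks for less. In particular, it never requires a hidden value to be predicted.

**Definition 4 (Exponent).** Let $w_h=1$ and $w_t=\min\{b_t,nw_{t+1}\}$ for $1\le t<h$. Define

$$d=\begin{cases}2+(n-1)(w_1+\dots+w_h)&\text{if } n\ge2,\\ (n+1)^h&\text{if } n\le1.\end{cases}$$

For $n\ge2$, the exponent ranges from $(n-1)h+2$, when every $b_t=1$, to $n^h+1$, when every $b_t\ge n^{h-t}$.

## 3 Approach

We begin with an example of what a gap can hide.

**Example 1.** Let $n=h=2$. The fluents $g_1,g_2$ start false and are hidden between actions $a_1$ and $a_2$. In one model, $a_1$ does nothing and $a_2$ deletes $g_1$ and $g_2$. A second model adds the effects $(x_1\wedge x_2,\,g_1)$ and $(x_3\wedge x_4,\,g_2)$ to $a_1$, and the effect $(g_1\wedge g_2,\,\neg x_0)$ to $a_2$. The two logs differ only if all five of $x_0,\dots,x_4$ start true. Here $d=5$.

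Window-SAM rests on the fact that no hidden computation can be larger than the one counted by $d$.

We first simplify the schedules. Whenever $b_t\ge n^{h-t}$, we raise $b_t$ to $|F|$ and replace each interior set $B_t$ by $F$, discarding the corresponding observations. This leaves $d$ unchanged, because $nw_{t+1}\le n^{h-t}$. For $n\le1$ it hides every interior state of a window. We call the resulting schedules *normal*, and Window-SAM uses only these.

A *timed literal* is a pair $(l,u)$ with $0\le u<h$. An execution *satisfies* a set $C$ of timed literals if $l\in s_u$ for all $(l,u)\in C$. The *history* before step $t$ of a window is

$$z_t=\{(l,u): 0\le u<t,\ l\in s_u,\ \text{the fluent of } l \text{ is not in } B_u\}.$$

A *target* is a literal or the symbol $\top$, which every state satisfies. For a history $z$ we define two families of subsets:

- $\mathrm{Small}(z,\top)$ contains the subsets of $z$ with at most $d$ elements.
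- For a literal $l$, $\mathrm{Small}(z,l)$ contains the subsets of $z$ with at most $d-1$ elements, not counting the time-0 literal on the fluent of $l$.

Executions in this section are in $M^*$.

**Lemma 1.** *Let $s_0,\dots,s_t$ be an execution of the first $t\ge1$ actions $\sigma$ of a window, and let $l\in s_t$. There is a set $C\in\mathrm{Small}(z_t,l)$ such that every execution of $\sigma$ that satisfies $C$ ends in a state containing $l$.*

*Proof.* Give each literal $p\in s_u$, for $u\ge1$, a *reason* contained in $s_{u-1}$, as follows.

- If an effect of $a_u$ with result $p$ fired, the reason is its antecedent.
- Otherwise $p\in s_{u-1}$. There is at most one effect of $a_u$ with result $\neg p$, and it did not fire. The reason consists of $p$ and, if that effect exists, one literal of $s_{u-1}$ that falsifies its antecedent.

In either case, applying $a_u$ in any state that contains the reason and satisfies the precondition yields a state containing $p$.

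Let $U_t=\{l\}$. For $u=t,\dots,1$, take the union of the reasons of the literals in $U_u$. Put those of its literals whose fluents lie in $B_{u-1}$ into $U_{u-1}$, and put the others into $C$ with time $u-1$. Then $U_0=\emptyset$ and $C\subseteq z_t$. By induction on $u$, every execution of $\sigma$ that satisfies $C$ has $U_u$ true at time $u$. It remains to bound the size of $C$.

If $n\ge2$, every reason has at most $n$ literals. We have $|U_t|=1\le w_t$ and $|U_{u-1}|\le\min\{b_{u-1},n|U_u|\}$ for $u\ge2$. Hence $|U_u|\le w_u$ for $1\le u\le t$, and

$$|C|\le\sum_{u=1}^t\bigl(n|U_u|-|U_{u-1}|\bigr)=1+(n-1)\sum_{u=1}^t|U_u|\le d-1 .$$

If $n\le1$, first enlarge the reason of each $p$ so that it includes the literal of $s_{u-1}$ on the fluent of $p$. Every reason then has at most $n+1$ literals. (For $n=0$, an effect that did not fire cannot exist.) All interior values are hidden, so $C$ consists of at most $(n+1)^t\le d$ time-0 literals. One of them is on the fluent of $l$. ∎

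### The Window-SAM Algorithm

For each sequence $\sigma$ of at most $h$ actions and each target $y$, Window-SAM keeps a table $\mathrm{Seen}(\sigma,y)$ of sets of timed literals. It makes predictions by a single rule.

**Definition 5 (Confirmation rule).** A target $y$ is *confirmed* for $(\sigma,z)$ if $\mathrm{Small}(z,y)\subseteq\mathrm{Seen}(\sigma,y)$.

Confirming $\top$ will mean that the last action of $\sigma$ is applicable. Confirming $l$ will mean that $l$ holds afterwards.

```
Algorithm 1: Simulate(initial state, plan, normal schedule)
 1  s ← initial state
 2  for each window (a_1..a_k; B_1..B_{k-1}), in order:
 3     z ← {(l,0) : l ∈ s}
 4     for t = 1..k:
 5        σ ← (a_1..a_t)
 6        if ⊤ is not confirmed for (σ,z): stop at (σ,z,⊤)
 7        for each f ∉ B_t, in a fixed order:
 8           if neither f nor ¬f is confirmed for (σ,z): stop at (σ,z,f)
 9        z ← z ∪ {(l,t) : l is confirmed for (σ,z), its fluent is not in B_t}
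10     s ← {l : (l,k) ∈ z}
11  return s
```

```
Algorithm 2: Window-SAM
 1  initialize all tables to ∅
 2  for each demonstration:
 3     run Simulate on it
 4     if it stops at (σ,z,⊤): add Small(z,⊤) to Seen(σ,⊤)
 5     if it stops at (σ,z,f) and f is revealed at that step, with value l:
 6        add Small(z,l) to Seen(σ,l)
 7  endorse a plan for a problem if, for some normal schedule,
    Simulate returns a state that satisfies the goal
```

The history $z$ comes from the simulation and not from the log. An update therefore needs at most one revealed value beyond the initial state.

**Theorem 1.** *Let $M^*\in\mathcal M_n$. At any point in a run of Window-SAM, every action that passes line 6 of Simulate is applicable, and every literal recorded in line 9 is correct. In particular, the output is always safe.*

*Proof.* Consider the following invariant: each $C\in\mathrm{Seen}(\sigma,y)$ is satisfied by some execution of $\sigma$ whose last state satisfies $y$. We first derive the theorem from it, by induction on the steps of the simulation. Assume that all earlier steps were correct, so that $z=z_t$.

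Suppose that a precondition literal $p$ of $a_t$ is false in $s_{t-1}$. If $t=1$, let $C=\{(\neg p,0)\}$. Otherwise, obtain $C$ by applying Lemma 1 to $(a_1,\dots,a_{t-1})$ and $\neg p$. In both cases $C\in\mathrm{Small}(z_t,\top)$, and no execution of $(a_1,\dots,a_t)$ satisfies $C$. By the invariant, $\top$ is not confirmed.

Now suppose that $a_t$ is applicable and $l\in s_t$. Lemma 1 gives a set $C\in\mathrm{Small}(z_t,l)=\mathrm{Small}(z_t,\neg l)$ that forces $l$. By the invariant, $C\notin\mathrm{Seen}(\sigma,\neg l)$, so $\neg l$ is not confirmed.

The invariant holds for empty tables. When the simulation of a demonstration stops, $z$ is that demonstration's true history, by what we have just shown. The demonstration itself therefore witnesses the invariant for every set that is added. ∎

## 4 Theoretical Analysis

We bound the resources that Window-SAM uses, and then show that its sample complexity cannot be improved. Let

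$$K=4h\,|A|^h\,(2h|F|+1)^d .$$

**Theorem 2.** *The tables of Window-SAM hold at most $K$ sets in total. For fixed $n$ and $h$, the algorithm runs in polynomial time. Its output can then be written as a polynomial-size model of macro-actions whose preconditions and antecedents are Boolean formulas.*

*Proof.* There are $2h|F|$ timed literals. Write $Q=2h|F|+1$. A table for $\top$ holds at most $Q^d$ sets, and a table for a literal holds at most $3Q^{d-1}$. The total for one sequence $\sigma$ is at most $Q^d+6|F|Q^{d-1}\le4Q^d$, and there are at most $h|A|^h$ sequences. Each test and update enumerates polynomially many sets.

Create one macro-action for each window $(a_1,\dots,a_k;B_1,\dots,B_{k-1})$ of a normal schedule. Each $B_t$ is either $F$ or has fewer than $n^{h-t}$ elements, so there are polynomially many. Confirmation is a polynomial-size CNF in the statements "$(l,u)\in z$", with one clause for each small set missing from the table. Each such statement is a literal of the starting state, the constant false, or an earlier confirmation. Substitution to depth $h$ gives formulas of polynomial size. The macro-action's precondition says that the simulation does not stop. Its antecedent for $l$ says that $l$ is confirmed at step $k$. ∎

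**Theorem 3.** *For every $n$, $h$ and budget, Window-SAM succeeds given*

$$m\ \ge\ \frac{1}{\eta\epsilon}\max\Bigl\{2K,\ 8\ln\frac1\delta\Bigr\}$$

*demonstrations.*

Informally, as long as the simulation often stops, new demonstrations often enlarge the tables. This can happen only $K$ times.

*Proof.* Let $p_i$ be the probability that Simulate stops on a fresh demonstration, using the tables obtained after $i$ demonstrations. The tables only grow, and by Theorem 1 they never confirm a wrong literal. A simulation that finishes therefore still finishes later, so $p_i$ is non-increasing. When the simulation of a demonstration finishes, its plan is endorsed. It thus suffices to show that $\Pr[p_m>\epsilon]\le\delta$.

Given the tables, the stopping point depends only on the problem, plan and schedule. A stop at $\top$ always causes an update. A stop at a fluent concerns a monitored value, so it causes an update with probability at least $\eta$. Every update adds a new set, because its target was not confirmed.

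Let $Y_i=1$ if demonstration $i$ causes an update or if $p_{i-1}\le\epsilon$, and let $Y_i=0$ otherwise. Given the past, $Y_i=1$ with probability at least $\eta\epsilon$. Hence $\sum_iY_i$ stochastically dominates a binomial variable with mean $\mu=\eta\epsilon m$. If $p_m>\epsilon$, then $\sum_iY_i\le K\le\mu/2$. By the Chernoff bound, this has probability at most $\exp(-\mu/8)\le\delta$. ∎

### The Lower Bound

The next theorem has explicit constants, so $h$ may grow with $|F|$. For $|A|\ge h$, put

$$\alpha=\lfloor|A|/h\rfloor,\qquad r=\lceil\log_2(h+1)\rceil+h\lceil\log_2\alpha\rceil .$$

**Theorem 4.** *Let $|A|\ge h$ and $0<\epsilon,\delta\le1/8$. Fix hidden sets $B_1,\dots,B_{h-1}$ within the budget, and suppose that one of the following holds.*

*(i) We have $n\ge2$. There are nonempty sets $W_t\subseteq B_t$ whose sizes $v_t$ satisfy $v_t\le nv_{t+1}$, where $v_h=1$. Put $W=\bigcup_{t<h}W_t$ and $k=2+(n-1)(v_1+\dots+v_h)$.*

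*(ii) We have $n\le1$ and $B_t=F$ for all $t<h$. Put $W=\emptyset$, and let $k$ be any integer with $1\le k\le(n+1)^h$.*

*If $q=|F|-r-|W|$ is at least $k$, then every learner that succeeds needs*

$$m\ \ge\ \frac{1}{8\eta\epsilon}\max\Bigl\{\alpha^h\binom qk,\ \ln\frac1\delta\Bigr\}.$$

*This holds even if every nonempty training plan is a single window of length $h$ with these hidden sets. For $\eta=1$ it holds even if the learner also sees the training goals.*

The proof builds one problem for each pair of an action sequence and a set of $k$ fluents. All these problems are solvable in a STRIPS model $M_0$. For each of them, a rival model uses the hidden values to recognize exactly that problem and spoil its goal. The rival is invisible on all the other problems, so the learner must see most problems individually. We isolate the statistical step first.

**Definition 6.** A *hard family of size $N$* consists of a model $M_0\in\mathcal M_n$ and $N$ indices $\kappa$. Each index has a problem $P_\kappa$, a plan $\sigma_\kappa$ of length $h$, and a model $M_\kappa\in\mathcal M_n$, such that:

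- (a) $\sigma_\kappa$ solves $P_\kappa$ in $M_0$.
- (b) In $M_\kappa$, the plan $\sigma_\kappa$ is executable from the initial state of $P_\kappa$, but $P_\kappa$ has no solution.
- (c) For $\kappa'\ne\kappa$, the plan $\sigma_{\kappa'}$ is executable in $M_\kappa$ from the initial state of $P_{\kappa'}$, and gives the same monitored values as in $M_0$.

**Lemma 2.** *If a hard family of size $N\ge1$ exists and $\epsilon,\delta\le1/8$, then every learner that succeeds needs $m\ge\max\{N,\ln(1/\delta)\}/(8\eta\epsilon)$.*

*Proof.* Define a source $\mathcal D_0$ for $M_0$. With probability $1-4\epsilon$, it gives a fixed problem with an empty goal and the empty plan. Otherwise it gives $(P_\kappa,\sigma_\kappa)$ for a uniformly random $\kappa$. An independent coin of bias $\eta$ decides whether all monitored values are revealed, or only the initial state.

Define a source $\mathcal D_\kappa$ for $M_\kappa$ in the same way, except that the goal of $P_\kappa$ is replaced by the empty goal. By (b) and (c), all its plans solve their problems in $M_\kappa$.

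Couple the two experiments by using the same indices, coins and learner randomness. By (c), the learner's inputs coincide unless some demonstration has index $\kappa$ and a successful coin. This happens with probability at most $4\epsilon\eta m/N$. When $\eta=1$, the training goals also coincide outside this event.

Let $R_\kappa$ be the event that the output endorses some plan for $P_\kappa$. In $M_\kappa$ this event violates safety, by (b). So under $(M_0,\mathcal D_0)$,

$$\Pr[R_\kappa]\le\delta+4\epsilon\eta m/N .$$

An output that is $\epsilon$-complete for $\mathcal D_0$ satisfies $R_\kappa$ for at least $3/4$ of the indices. Averaging over $\kappa$ gives

$$\tfrac34(1-\delta)\le\delta+4\epsilon\eta m/N ,$$

and hence $m\ge N/(8\eta\epsilon)$.

For the second bound, use a single index $\kappa$ and give it probability $2\epsilon$. The two inputs coincide with probability at least $(1-2\eta\epsilon)^m\ge\exp(-4\eta\epsilon m)$. When they do, the common output is unsafe in $M_\kappa$ if $R_\kappa$ occurs, and is not $\epsilon$-complete in $M_0$ otherwise. Thus $\exp(-4\eta\epsilon m)\le2\delta$. Since $\delta\le1/8$, we have $\ln\frac1{2\delta}\ge\frac23\ln\frac1\delta$, and so $m\ge\ln(1/\delta)/(6\eta\epsilon)$. ∎

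*Proof of Theorem 4.* We construct a hard family of size $\alpha^h\binom qk$.

**The common part.** Use $r$ fluents outside $W$ to store, in binary, a *clock* with values $0,\dots,h$ and $h$ *registers* with values $1,\dots,\alpha$. Let $X$ be the remaining $q$ fluents outside $W$.

Arrange $h\alpha$ of the actions in $h$ *layers* of $\alpha$ actions each, and give any other action a contradictory precondition. In all our models, the $i$-th action of layer $t$ requires that the clock is $t-1$ and that register $t$ is $i$. It sets the clock to $t$. No action changes a register.

An index is a pair $\kappa=(\sigma,S)$. Here $\sigma=(a_1,\dots,a_h)$ takes one action from each layer, and $S\subseteq X$ has $k$ elements. We put $\sigma_\kappa=\sigma$. In the initial state of $P_\kappa$, the clock is 0, the registers spell $\sigma$, the fluents of $S$ are true, and those of $(X\setminus S)\cup W$ are false. The goal always requires the clock to be $h$. Thus, in each of our models, $\sigma$ is executable from this state, and no other plan can solve $P_\kappa$.

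**Case (i): a tree of hidden gates.** Put $W_0=W_h=\emptyset$. There is a *gate* $(g,t)$ at level $t$ for each $1\le t<h$ and $g\in W_t$, and there is one *root* gate at level $h$. Every gate has $n$ input slots.

Connect each gate of level $t<h$ to a separate slot of level $t+1$. Do this so that $(g,t)$ feeds $(g,t+1)$ whenever both exist. This is possible: make those connections first, and note that $v_t\le nv_{t+1}$ leaves enough slots for the others. The result is a tree with $V=v_1+\dots+v_h$ gates and at least one gate on every level. Its unused slots are its *leaves*, and their number is

$$nV-(V-1)=k-1 .$$

Each non-root gate has a *signal* literal,

$$\lambda(g,t)=\begin{cases}g&\text{if } g\notin W_{t-1},\\ \neg\lambda(g,t-1)&\text{if } g\in W_{t-1}.\end{cases}$$

Alternating the sign is what allows a fluent to be reused on consecutive steps with only one effect per result.

In $M_0$, every action of layer $t$ has, besides its clock effects, the unconditional effects $\neg\lambda(g,t)$ for $g\in W_t$ and $\neg g$ for $g\in W\setminus W_t$. The goal of $P_\kappa$ also requires every fluent of $S$ to be true. Since $X$ never changes in $M_0$, condition (a) holds.

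To define $M_\kappa$, choose $x_0\in S$ and place the other $k-1$ fluents of $S$ on the leaves, one on each. For a gate $\gamma$, let $c(\gamma)$ be the conjunction of the signals of the gates that feed it and the fluents on its leaves. It has $n$ literals. The model $M_\kappa$ differs from $M_0$ only in the actions of $\sigma$:

- For $t<h$ and $g\in W_t$, action $a_t$ loses the unconditional effect $\neg\lambda(g,t)$ and gains the effect $\bigl(c(g,t),\,\lambda(g,t)\bigr)$. If $g\in W_{t-1}$, it also gains the effect $\bigl(\lambda(g,t),\,\neg\lambda(g,t)\bigr)$.
- Action $a_h$ gains the effect $\bigl(c(\mathrm{root}),\,\neg x_0\bigr)$.

There is at most one effect per action and result. If $g\in W_{t-1}\cap W_t$, then $c(g,t)$ contains $\lambda(g,t-1)=\neg\lambda(g,t)$, so the two effects on $g$ never fire together. Hence $M_\kappa\in\mathcal M_n$.

Now execute the plan of an index $\kappa'=((a'_1,\dots,a'_h),S')$ in $M_\kappa$. At each time $t$, the fluents of $W\setminus W_t$ are false, as they are in $M_0$. We claim that for $g\in W_t$,

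$$\lambda(g,t)\text{ holds at time }t\iff a'_t=a_t\text{ and }c(g,t)\text{ holds at time }t-1. \tag{1}$$

If $a'_t\ne a_t$, an unconditional effect falsifies the signal. So let $a'_t=a_t$. If $\lambda(g,t)$ is false at time $t-1$, it becomes true exactly when $c(g,t)$ holds. If it is true at time $t-1$, then $g\in W_{t-1}$, since otherwise $\lambda(g,t)=g$ and $g$ would be false. In this case $c(g,t)$ is false and the second effect falsifies the signal. This proves (1).

The fluents of $X$ do not change before the last step. Applying (1) throughout the tree shows that the root effect fires exactly when $a'_t=a_t$ for all $t$ and $S\setminus\{x_0\}\subseteq S'$. It changes the state only if, in addition, $x_0\in S'$. Since $|S|=|S'|$, all this happens exactly when $\kappa'=\kappa$.

For $\kappa'=\kappa$, the goal fluent $x_0$ is deleted, which gives (b). For $\kappa'\ne\kappa$, the executions in $M_0$ and $M_\kappa$ differ only on fluents of $W_t\subseteq B_t$ at times $t<h$, which gives (c).

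**Case (ii): computing in place.** In $M_0$, every action in a layer unconditionally deletes all of $X$. The goal of $P_\kappa$ also requires all of $X$ to be false, so (a) holds.

Write $S=\{x_0,\dots,x_{k-1}\}$, and let $S_t$ consist of those $x_i$ for which $2^t$ divides $i$. Since $k\le2^h$, we have $S_h=\{x_0\}$. In $M_\kappa$, for each $x_i\in S_t$, action $a_t$ loses its unconditional deletion of $x_i$. If $i+2^{t-1}<k$, it gains the effect $(\neg x_{i+2^{t-1}},\,\neg x_i)$ in its place. When $n=0$ we have $k=1$, so no conditional effect is added. Hence $M_\kappa\in\mathcal M_n$.

Execute the plan of $\kappa'$ in $M_\kappa$. At time $t\ge1$, all fluents of $X\setminus S_t$ are false. By induction on $t$, a fluent $x_i\in S_t$ is true at time $t$ exactly when both of the following hold:

- $a'_u=a_u$ for all $u\le t$;
- $x_j\in S'$ for all $j$ with $i\le j<\min\{k,\,i+2^t\}$.

So the final state differs from that of $M_0$ exactly when $\kappa'=\kappa$, and in that case $x_0$ is true. All interior values are hidden, so (b) and (c) hold.

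In both cases, Lemma 2 completes the proof. ∎

Combining the two bounds gives our main result.

**Theorem 5.** *Fix $n\ge0$ and $h\ge1$. There is a constant $C$ such that the following holds whenever $|A|\ge h$, $|F|\ge C\log_2(2|A|)$, $0<\epsilon,\delta\le1/8$ and $0<\eta\le1$. For every budget if $n\ge2$, and for the budget $b_t=|F|$ if $n\le1$, the sample complexity is*

$$\Theta\!\left(\frac{|A|^h|F|^d+\log(1/\delta)}{\eta\epsilon}\right).$$

*The implied constants depend only on $n$ and $h$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, take any hidden sets with $|B_t|=b_t$, and apply Theorem 4 with $k=d$. In case (i), use $v_t=w_t$. Both $d$ and $|W|$ are bounded in terms of $n$ and $h$, so a large enough $C$ ensures that $q\ge|F|/2\ge d$. Then $\alpha\ge|A|/(2h)$ and $\binom qd\ge(|F|/2d)^d$. ∎

The upper bound lets an adversary choose the hidden sets anew for each window. The lower bound holds for every fixed choice of them. For $n\ge2$, then, the exponent depends on how many fluents are hidden at each step and not on which ones.

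## 5 Long Gaps and Randomized Logging

When the gap grows with the domain, the lower bound becomes exponential.

**Corollary 1.** *Let $\eta=1$, $\epsilon=\delta=1/8$ and $|A|=h$, and let $|F|$ be sufficiently large. Suppose that the initial and final states of each plan are recorded.*

1. *If $n\ge1$ and only every $h$-th state is recorded in between, with $h=\lceil\log_2|F|\rceil$, then $2^{|F|-O(\log|F|)}$ demonstrations are necessary.*
2. *If $n\ge2$ and one fixed fluent is hidden in between, then $2^{|F|-O(\log|F|)}$ demonstrations are necessary, with plans of some length $h\le|F|/2$.*
3. *If $n\ge2$ and two fixed halves of $F$ are recorded on alternate steps, then $2^{|F|/8}$ demonstrations are necessary, with plans of length $h=\lfloor\log_2|F|\rfloor-2$.*

*Proof.* Here $\alpha=1$ and $r=\lceil\log_2(h+1)\rceil$. Lower bounds for $\mathcal M_1$ and $\mathcal M_2$ carry over to larger classes.

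For items 1 and 2, let $k=\lfloor(|F|-\lceil\log_2|F|\rceil-1)/2\rfloor$. For item 1, use case (ii) of Theorem 4 with $n=1$, noting that $k\le2^h$. For item 2, use case (i) with $n=2$, $h=k-2$, and every $W_t$ consisting of the hidden fluent. In both cases $q\ge2k$, so $\binom qk\ge4^k/(2k+1)=2^{|F|-O(\log|F|)}$.

For item 3, use case (i) with $n=2$ and $v_t=2^{h-t}$. Then $k=2^h+1>|F|/8$. Since $|F|\ge4\cdot2^h$, $|W|\le2^h-2$ and $r\le2^h$, we have $q\ge2k$. Hence $\binom qk\ge2^k$. ∎

There are only $2^{|F|}$ states, so in the first two settings the number of demonstrations is within a polynomial factor of the size of the state space.

This cost comes from safety. For fixed $n$, the class $\mathcal M_n$ has $2^{O(|A||F|\log|F|)}$ members. For $\eta=1$ and constant $\epsilon,\delta$, the standard bound for finite classes (Blumer et al. 1987) shows that $O(|A||F|\log|F|)$ demonstrations suffice for any consistent model to reproduce most future logs, however long the gaps are.

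The cost also depends on some values having no chance of being recorded.

**Corollary 2.** *Fix $n$. Suppose that the initial state and the actions are recorded, and that every other value is recorded with probability at least $\eta$, given the problem and plan. Then $O\bigl((|A||F|^{n+1}+\log(1/\delta))/(\eta\epsilon)\bigr)$ demonstrations suffice.*

*Proof.* Use windows of one action, for which $d=n+1$, and apply Theorem 3. ∎

Recording every $h$-th state, with a phase drawn uniformly and independently for each demonstration, satisfies this hypothesis with $\eta=1/h$. Together with the lower bound under full observability, this gives the last row of Table 1.

For fixed $n\ge2$, three logs that each record about half of the values therefore behave very differently. Alternate states with a random phase give exponent $n+1$. Alternate states with a fixed phase give exponent $n^2+1$. Alternate halves of the fluents can require exponentially many trajectories.

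## 6 Related Work

The closest work is that of Mordoch et al. (2024), which covers the case $h=\eta=1$. Our lower bound keeps their plan of giving small probability to many problems, each of which could be spoiled by a rival model. Their rival adds one conditional effect. Ours spreads a tree of effects over the hidden values and removes its traces before they are recorded.

Le, Juba, and Stern (2024) learn safe models without conditional effects from partial observations. They give sample bounds under bounded concealment, a notion due to Michael (2010), of which our rate $\eta$ is a variant. We know of no earlier sample bounds for safe learning of conditional effects from partial observations.

Other methods handle missing observations without safety guarantees of this kind. Amir and Chang (2008) compute the set of consistent models, and obtain efficient algorithms for unconditional actions when each fluent is observed regularly. Item 3 of Corollary 1 shows that regular observation of each fluent does not suffice for safe learning of conditional effects. FAMA (Aineto, Jiménez Celorrio, and Onaindia 2019) accepts traces with gaps, and Gösgens, Jansen, and Geffner (2026) learn an extension of STRIPS with unobserved predicates. Zhuo et al. (2010) and Jewett, Solow, and Saisubramanian (2026) learn conditional and quantified effects without a safety guarantee. The latter also list partial observability as future work.

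Several of our tools are standard. Safe learning is a form of the reliable and useful learning of Rivest and Sloan (1988), studied further by Kivinen (1995). A hard family plays the role of a star set in the sense of Hanneke and Yang (2015). Lemma 1 refines, for a circuit of bounded width, the usual bound on the certificate complexity of a composition (see Buhrman and de Wolf 2002). The tables follow Valiant's (1984) elimination algorithm. Counting the occasions on which a learner abstains is the method of Li, Littman, and Walsh (2008). Nebel (2000) related short plans with conditional effects to shallow circuits in his study of compilability.

## 7 Conclusions and Future Work

We determined the sample complexity of safely learning grounded conditional effects across observation gaps, up to factors that depend on the antecedent size $n$ and the gap length $h$, under the size conditions of Theorem 5. For $n\ge2$, the exponent of $|F|$ is one more than the number of leaves of the largest tree of $n$-input gates that the hidden values can hold. The guarantee of Conditional-SAM survives when values are lost at random and the initial state is known. For $n\ge2$, it does not survive even one fluent that is always missing from every second state.

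Some cases remain open. For $n=1$, we proved that the exponent $2^h$ is tight only when whole states are hidden. Our lower bounds need at least $h$ actions, and fewer actions may permit a smaller exponent. Our upper bound does not cover lifted models or universal effects, and we have not evaluated Window-SAM experimentally.
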